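# How Wrong Can Two-Way Fixed Effects Be After Passing a Linearity Test, When No Unit Remains Untreated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all units start untreated and then receive positive doses, de Chaisemartin, Ciccia, D'Haultfœuille and Knau suggest screening the two-way fixed effects (TWFE) estimator with Stute's linearity test. Under parallel trends, we derive the asymptotically exact size of the error that this test lets through, for Hölder regression functions and any continuous distribution of bounded doses. With two bounded derivatives and a positive dose density at zero, that error is of order $G^{-2/7}$, larger than the $G^{-2/5}$ error of their nonparametric estimator. Along some sequences of distributions, TWFE is significantly negative and passes their tests, although every unit gains from treatment. When the dose density behaves like a power near zero, we give a test that attains the best possible rate up to an iterated logarithm, without knowledge of the smoothness. With normal errors, no test has a smaller asymptotic constant, for almost every smoothness level.

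## 1 Introduction

We consider heterogeneous adoption designs: $G$ units are untreated at period one and receive strictly positive doses at period two. De Chaisemartin, Ciccia, D'Haultfœuille and Knau (2024), hereafter CCDK, offer two ways to estimate the weighted average slope (WAS) in these designs. The first uses a quasi-untreated group (QUG) as controls and converges at rate $G^{-2/5}$. The second is the TWFE estimator. With a QUG and parallel trends, their Theorem 3 shows that TWFE is consistent for WAS if the mean outcome change is linear in the dose. They therefore allow TWFE when three tests do not reject and are reasonably powerful: a QUG test, a pre-trend test, and the linearity test of Stute (1997).

That theorem concerns exact linearity, which no test can establish. We ask how far it can be extended to a statement about samples. We define the *radius* of a test as the smallest $\rho$ such that the event "the test passes and TWFE misses WAS by more than $\rho$" has uniformly small probability. The Stute test has power against $G^{-1/2}$ local alternatives, so one might hope for a radius of that order. We show that no test achieves this, and that the Stute test is far from the best one.

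Below, $s\ge1$ is the Hölder smoothness of the regression function, and the share of doses below $d$ is of order $d^\gamma$.

### What the Stute test guarantees

We obtain an asymptotically exact formula for the radius of the bootstrap Stute test. It holds for any continuous distribution of bounded doses and allows heteroskedastic, non-normal errors. When the dose density behaves like $d^{\gamma-1}$, the radius is of order $G^{-s/(2s+3\gamma)}$. For $\gamma=1$, this exceeds $G^{-2/5}$ whenever $s<6$. We also construct smooth examples in which all effects are positive, the TWFE $t$-statistic tends to $-\infty$, and the three tests behave as if the treatment had no effect.

### What the best test guarantees

With normal errors, every test has a radius of order at least $G^{-s/(2s+\gamma)}$. Moreover, for almost every $s>1$, its radius reaches
$$(C_*-o(1))(\log\log G/G)^{s/(2s+\gamma)}$$
along a subsequence, for a constant $C_*$ that we identify. A single test based on the residuals of the least-treated units attains this constant for all $s>1$ and $\gamma>0$, without normality.

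### Related literature and organization of the paper

That pre-tests can let substantial biases through is well known (Leeb and Pötscher, 2005; Roth, 2022). Sarfati and Vilfort (2026) study diagnostic checks under local misspecification. It is also known that omnibus tests have little power in most directions (Janssen, 2000), and Ermakov (2021) describes the alternatives against which Cramér–von Mises tests are uniformly consistent. The closest precedent for our slow rate is Armstrong (2018), who shows that such statistics have suboptimal rates in conditional moment inequality models. Our Theorem 2 gives a worst case over a whole smoothness class, with its exact constant. It uses a modulus of continuity, as Donoho (1994) and Armstrong and Kolesár (2018) do for optimal procedures.

The closest precedent for our second part is Armstrong (2015). He tests a regression function at a point, with normal errors, $s\le1$ and $\gamma=1$. He shows that adapting to $s$ costs an iterated logarithm, and conjectures that a sharp constant exists. Theorems 3 and 4 establish the counterpart of that conjecture in our model, with $s>1$, an estimated linear null, and any $\gamma$. Our lower bound refines the mixture argument used by him, by Lepski and Tsybakov (2000), and by Dümbgen and Spokoiny (2001). Extremal problems like (4) also appear in the last two papers. Combining tests over partitions follows Baraud, Huet and Laurent (2003). The exponent $s/(2s+\gamma)$ is the estimation exponent of Gaïffas (2005).

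Section 2 gives the setup. Section 3 studies the Stute test and Section 4 arbitrary tests. Section 5 applies the results to CCDK's simulation designs. The appendix contains the proofs.

## 2 Setup

**Outcomes and target parameter.** We observe i.i.d. pairs $(D_g,\Delta Y_g)$, $g=1,\dots,G$, where $D$ is the period-two dose and $\Delta Y$ the outcome change. We maintain parallel trends across doses, $E[\Delta Y(0)\mid D]=\mu_0$, which is CCDK's Assumption 4. Write
$$\Delta Y=m(D)+\varepsilon,\qquad E[\varepsilon\mid D]=0,\qquad m(0)=\mu_0 .$$
Then
$$\mathrm{WAS}:=\frac{E[Y_2(D)-Y_2(0)]}{E[D]}=\frac{E[m(D)]-m(0)}{E[D]}.$$
We hold the law of $(D,\varepsilon)$ fixed, let $m$ vary, and index probabilities by $m$.

**Notation.** Let $F$ be the cdf of $D$, $\|\cdot\|$ the $L^2(F)$ norm, and $\Pi$ the $L^2(F)$ projection on affine functions. Let $r_m=m-\Pi m$. The TWFE estimator $\hat\beta_{fe}$ is the slope in the regression of $\Delta Y_g$ on $(1,D_g)$, and $\hat e_g$ are the residuals. Its limit $\beta_{fe}$ is the slope of $\Pi m$. As $E[m(D)]=\Pi m(0)+\beta_{fe}E[D]$,
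$$\operatorname{bias}(m):=\beta_{fe}-\mathrm{WAS}=r_m(0)/E[D].\tag{1}$$

### 2.1 Assumptions

**Assumption 1** (Doses and errors). $D\in(0,1]$ and $F$ is continuous. The variance $\sigma^2(d)=E[\varepsilon^2\mid D=d]$ is bounded away from zero, and $E[\varepsilon^4\mid D=d]$ is bounded.

**Assumption 2** (Quasi-untreated group). Near zero, $D$ has a density $f$. For some $\gamma,f_0,\sigma_0>0$, $f(d)/(\gamma d^{\gamma-1})\to f_0$ and $\sigma(d)\to\sigma_0$ as $d\downarrow0$.

CCDK's inference theory covers $\gamma=1$. The density vanishes at zero when $\gamma>1$.

For $s\ge1$, let $\underline s=\lceil s\rceil-1$ and
$$[m]_s=\sup_{x\ne y}\frac{|m^{(\underline s)}(x)-m^{(\underline s)}(y)|}{|x-y|^{s-\underline s}},\qquad |m|_s=\max([m]_1,[m]_s).$$
We fix $M>0$ and let $m$ range over $\mathcal M_s=\{m:[0,1]\to\mathbb R,\ |m|_s\le M\}$. Every such $m$ is compatible with CCDK's Assumptions 1–4: take $\Delta Y(0)=m(0)+\varepsilon$ and $Y_2(d)-Y_2(0)=m(d)-m(0)$.

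### 2.2 The radius of a test

A test $\phi$ is a sequence of possibly randomized decisions based on $(D_g,\Delta Y_g)_{g\le G}$. It *passes* when it does not reject. It has level $\alpha$ if $\limsup_G P_m(\phi\text{ rejects})\le\alpha$ for every affine $m$. Fix $\alpha\in(0,1)$ and $\eta\in(0,1-\alpha)$, and let
$$\rho_G(\phi,s)=\inf\Big\{\rho\ge0:\ \sup_{m\in\mathcal M_s}P_m\big(\phi\text{ passes},\ |\hat\beta_{fe}-\mathrm{WAS}|>\rho\big)\le\eta\Big\}.$$
The radius bounds from below the worst-case $1-\eta$ quantile of the error of any procedure that reports TWFE when $\phi$ passes, whatever it reports otherwise.

## 3 The Stute test

The Stute statistic is $S=G^{-1}\sum_g c_G(D_g)^2$, where
$$c_G(d)=G^{-1/2}\sum_g\hat e_g1\{D_g\le d\}.$$
The test passes if $S\le\hat q$, the $1-\alpha$ quantile of the wild bootstrap distribution of $S$. The bootstrap multipliers $\xi_g$ are i.i.d. and bounded, with mean zero and variance one.

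We use the following results of Stute (1997) and Stute, González Manteiga and Presedo Quindimil (1998). Under Assumption 1, if $m$ is affine, $c_G$ converges weakly in the supremum norm to a centered Gaussian process $Z$ whose paths are continuous functions of $F(d)$. Moreover, $S\xrightarrow{d}\|Z\|^2$ and $\hat q\xrightarrow{p}q_{1-\alpha}$, where $q_x$ is the $x$-quantile of $\|Z\|^2$. That variable is a nondegenerate weighted sum of independent $\chi^2_1$ variables, so its cdf is continuous and strictly increasing on $[0,\infty)$.

### 3.1 TWFE can have the wrong sign and pass

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $s\ge1$. Let $b_G=o(G^{-s/(2s+3\gamma)})$ with $\sqrt G\,b_G\to\infty$. For large $G$, there is an infinitely differentiable $m_G\in\mathcal M_s$ with $m_G(0)=0$ such that, if $\Delta Y(0)=\varepsilon$ and $Y_2(d)-Y_2(0)=m_G(d)$:*

1. *Every positive dose has a strictly positive effect on every unit, and $\mathrm{WAS}\ge3b_G/4$.*
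2. *$\beta_{fe}=-b_G/4$, and the robust $t$-statistic of $\hat\beta_{fe}$ tends to $-\infty$ in probability.*
3. *With probability tending to one, the Stute test reaches the same decision as it would on the untreated data $(D_g,\varepsilon_g)_{g\le G}$.*

The QUG and pre-trend tests do not use period-two outcomes, so $m_G$ does not affect them. Take uniform doses and independent standard normal untreated changes in each period. Then all three tests pass with probability at least $1-3\alpha-o(1)$.

**The nonparametric estimator can get the sign right on the same data.** Let $\gamma=1$ and $2\le s<6$. A local linear estimator with a bandwidth of order $G^{-1/5}$ has error $O_p(G^{-2/5})$ along $m_G$, by the usual bias and variance bounds. Since $s/(2s+3)<2/5$, we can choose $b_G$ with $G^{2/5}b_G\to\infty$. The ratio of that estimator to WAS then tends to one. This range includes $5<s<6$, where $m_G$ uniformly satisfies the smoothness condition that CCDK impose for inference.

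Theorem 1 does not contradict CCDK's results on TWFE, which concern fixed distributions or exact linearity.

### 3.2 The exact radius

Let $Am(d)=E[r_m(D)1\{D\le d\}]$, so that $\|Am\|^2$ is the population counterpart of $S/G$. Define
$$\omega(t)=\sup\{|\operatorname{bias}(m)|:\ m\in\mathcal M_s,\ \|Am\|\le t\}.\tag{2}$$

**Theorem 2.** *Suppose Assumption 1 holds, and let $s\ge1$.*

1. *(Exact radius) As $G\to\infty$,*
$$\rho_G(\mathrm{Stute},s)=(1+o(1))\;\omega\!\left(\sqrt{\frac{q_{1-\alpha}-q_\eta}{G}}\right).\tag{3}$$
2. *(Rate) If Assumption 2 also holds, then $\omega(t)\asymp t^{2s/(2s+3\gamma)}$ as $t\downarrow0$. Hence $\rho_G(\mathrm{Stute},s)\asymp G^{-s/(2s+3\gamma)}$.*

On $\mathcal M_s$, CCDK's Theorem 3 gives $\omega(0)=0$. Point 2 is the sharp quantitative version of that statement. To understand its exponent, consider a departure from linearity of height $b$ that is orthogonal to $(1,D)$ and confined to the least-treated share $u$ of the units. The sample information about it is of order $Gb^2u$, but it adds only about $Gb^2u^3$ to $S$.

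Point 1 does not require a QUG. Its proof splits a local departure into two parts. The first has a fixed direction and is the part seen by the usual local power analysis. It contributes only $O(G^{-1/2})$ to the bias. The second converges weakly to zero, carries the rest of the bias, and shifts $S$ by a constant. This explains the difference of quantiles in (3).

## 4 Arbitrary linearity tests

Let
$$I(s)=\inf\Big\{\int_0^\infty\psi(u)^2\,\gamma u^{\gamma-1}du:\ \psi(0)=1,\ [\psi]_s\le1,\ \psi\text{ has compact support in }[0,\infty)\Big\}.\tag{4}$$
Lemma 4 shows that $0<I(s)<\infty$. Define
$$h^*_G(s)=\left(\frac{2\sigma_0^2\log\log G}{f_0M^2I(s)\,G}\right)^{1/(2s+\gamma)},\qquad \rho_G^*(s)=\frac{M\,h_G^*(s)^s}{E[D]}.\tag{5}$$

### 4.1 Lower bounds

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\varepsilon\mid D\sim N(0,\sigma^2(D))$. Let $\phi$ be any test of level $\alpha$.*

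1. *For every $s\ge1$, $\liminf_G G^{s/(2s+\gamma)}\rho_G(\phi,s)>0$.*
2. *For Lebesgue-almost every $s>1$, $\limsup_G\rho_G(\phi,s)/\rho_G^*(s)\ge1$.*

The test may depend on $F$, $\sigma^2(\cdot)$ and $M$. By Point 1, no linearity test ensures that the bias of TWFE is of the order of its standard error. Point 2 allows for a null set because a test may be tailored to particular values of $s$.

### 4.2 A test attaining the bound

Let $J=\lceil\log_2G\rceil$. Let $p$ be an integer with $p\to\infty$ and $p^3=o(\log J)$, for instance $p=\lceil(\log J)^{1/4}\rceil$. The *block test* proceeds as follows.

1. For each $j\ge1$ with $p2^j\le G$, sort the $p2^j$ least-treated units by dose and split them into $p$ consecutive blocks $B$ of size $2^j$.
2. With the convention $0/0=0$, compute
$$Q_j=\sum_Bt_B^2,\qquad t_B=\frac{\sum_{g\in B}\hat e_g}{(\sum_{g\in B}\hat e_g^2)^{1/2}}.$$
3. Reject if some $Q_j$ exceeds $x_G$, the $1-\alpha/J$ quantile of the $\chi^2_p$ distribution.

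**Theorem 4.** *Suppose Assumption 1 holds.*

1. *(Size control) The block test has level $\alpha$.*
2. *(Radius) If Assumption 2 also holds, then for every $s>1$ and $M>0$,*
$$\limsup_G\rho_G(\mathrm{block},s)/\rho^*_G(s)\le1.$$
*For $s=1$, the same holds with $M$ replaced by $2M$ in (5).*

The test uses none of $s$, $M$, $\gamma$, $f_0$ or $\sigma^2(\cdot)$. With normal errors, Theorems 3 and 4 show that its constant is the best possible for almost every $s>1$.

**One can keep the Stute test and add the block test.** As $\rho_G^*(s)$ does not depend on $\alpha$, running both tests at level $\alpha/2$ preserves the bound in Point 2. It also retains nontrivial power against $G^{-1/2}$ local alternatives.

## 5 Application: the dose distributions in CCDK's simulations

CCDK simulate uniform doses ($\gamma=1$) and Beta(2,2) doses ($\gamma=2$). The table gives the orders of the radii.

| Doses | $s$ | Stute test | Block test (upper bound) | Any test (lower bound) |
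|---|---|---|---|---|
| Uniform | 1 | $G^{-1/5}$ | $(\log\log G/G)^{1/3}$ | $G^{-1/3}$ |
| Uniform | 2 | $G^{-2/7}$ | $(\log\log G/G)^{2/5}$ | $G^{-2/5}$ |
| Beta(2,2) | 1 | $G^{-1/8}$ | $(\log\log G/G)^{1/4}$ | $G^{-1/4}$ |
| Beta(2,2) | 2 | $G^{-1/5}$ | $(\log\log G/G)^{1/3}$ | $G^{-1/3}$ |

These are asymptotic worst cases. They do not rank the two tests at a given sample size, and approximations involving $\log\log G$ become accurate very slowly.

## 6 Conclusion

In heterogeneous adoption designs, the bias of TWFE is proportional to the regression residual at dose zero, and the Stute statistic gives little weight to doses near zero. We computed how much error can therefore survive that test. Testing the residuals of the least-treated units at several scales reduces this error by a power of $G$. With normal errors, no test does better to first order, outside a null set of smoothness levels.

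## Appendix: Proofs

### A.1 Preliminary results

Constants $c,C>0$ may change from line to line. Let $\|\cdot\|_G$, $\langle\cdot,\cdot\rangle_G$ and $\Pi_G$ be the sample versions of the norm, inner product and projection. Stochastic orders hold along arbitrary sequences $m_G\in\mathcal M_s$.

If $m\in\mathcal M_s$, then $|\beta_{fe}|\le M$. So $r_m$ is $2M$-Lipschitz and, having mean zero, is bounded by $2M$. Also, $\|Am\|_\infty\le\|r_m\|\le\|m\|$. Since $V(D)>0$, any variable $W$ with $E[W]=E[DW]=0$ satisfies
$$\|\Pi_GW\|_\infty=O_p\big(\sqrt{E[W^2]/G}\big).\tag{6}$$
Taking $W=r_m(D)+\varepsilon$ gives
$$\hat\beta_{fe}-\mathrm{WAS}=\operatorname{bias}(m)+O_p(G^{-1/2}),\qquad\max_g|\hat e_g-r_m(D_g)-\varepsilon_g|=O_p(G^{-1/2}).\tag{7}$$

For $m_G\in\mathcal M_s$, let $R_G=\sqrt G\,Am_G$. The sequence has *type* $(R,\kappa)$ if $R_G\to R$ weakly in $L^2(F)$ and $\|R_G\|^2\to\|R\|^2+\kappa$. If $\|R_G\|$ is bounded, some subsequence has a type, with $\kappa\ge0$. A superscript $0$ marks statistics computed from $(D_g,\varepsilon_g)_{g\le G}$.

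**Lemma 1.** *Suppose Assumption 1 holds.*

1. *If $\|R_G\|\to\infty$, the Stute test rejects with probability tending to one.*
2. *If $m_G$ has type $(R,\kappa)$, then $\hat q\xrightarrow{p}q_{1-\alpha}$ and $S\xrightarrow{d}\|Z+R\|^2+\kappa$. If the type is $(0,0)$, then also $S-S^0\xrightarrow{p}0$.*

*Proof.* Write $r=r_{m_G}$ and $\hat r=r-\Pi_Gr$, so that $\hat e_g=\hat e^0_g+\hat r(D_g)$. Symmetrization and Doob's inequality give
$$E\sup_d\Big|G^{-1/2}\sum_gr(D_g)1\{D_g\le d\}-R_G(d)\Big|\le4\|r\|.$$
Together with (6), this yields
$$\|c_G-c_G^0-R_G\|_\infty=O_p(\|r\|).\tag{8}$$
The variance of $\|R_G\|_G^2$ is at most $\|R_G\|_\infty^2\|R_G\|^2/G\le\|r\|^2\|R_G\|^2$. Hence
$$\|R_G\|_G^2=\|R_G\|^2+O_p(\|r\|\,\|R_G\|).\tag{9}$$

The bootstrap process is $c_G^*(d)=G^{-1/2}\sum_g\xi_g\hat e_gv_d(D_g)$, where $v_d=1\{\cdot\le d\}-\Pi_G1\{\cdot\le d\}$ and $\sup_d\|v_d\|_\infty=O_p(1)$. Taking expectations over the multipliers,
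$$E^*\|c_G^*-c_G^{*0}\|_G^2\le\sup_d\|v_d\|_\infty^2\,\|\hat r\|_G^2=O_p(\|r\|^2).$$
Thus $\hat q=O_p(1)$ in all cases, and $\hat q\xrightarrow{p}q_{1-\alpha}$ if $\|r\|\to0$. Point 1 now follows from (8) and (9).

For Point 2, we first show that $\|r\|\to0$. By Arzelà–Ascoli, every subsequence of the functions $r$ has a uniform limit point $r_\infty$. Since $\|Am_G\|\to0$, we have $E[r_\infty(D)1\{D\le d\}]=0$ for $F$-almost every $d$. This expression is continuous in $F(d)$, so it vanishes for all $d$. Therefore $r_\infty(D)=0$ almost surely, and $\|r\|\to0$. By (8) and (9),
$$S=S^0+2\langle c_G^0,R_G\rangle_G+\|R\|^2+\kappa+o_p(1).$$

For any fixed interval $H$, Chebyshev's inequality and weak convergence give $\langle1_H,R_G\rangle_G\xrightarrow{p}\langle1_H,R\rangle$. By asymptotic equicontinuity, $c_G^0$ is uniformly close to its step approximation on a fixed, fine partition, with high probability. As $\|R_G\|_G=O_p(1)$, refining the partition gives
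$$(S^0,\langle c^0_G,R_G\rangle_G)\xrightarrow{d}(\|Z\|^2,\langle Z,R\rangle).$$
Both claims about $S$ follow. ∎

**Lemma 2.** *If $m_G\in\mathcal M_s$ has type $(R,\kappa)$ and $\delta>0$, there is $\tilde m_G\in\mathcal M_s$ of type $(\tilde R,\kappa)$ with $\|\tilde R\|\le\delta$ and $\operatorname{bias}(\tilde m_G)=\operatorname{bias}(m_G)+O(G^{-1/2})$.*

*Proof.* The operator $A$ is bounded on $L^2(F)$, polynomials are dense, and closed subspaces are weakly closed. So $\|R-A\pi\|\le\delta$ for some polynomial $\pi$. Let
$$\tilde m_G=\frac{m_G-G^{-1/2}\pi}{1+G^{-1/2}|\pi|_s/M}\in\mathcal M_s .$$
The bias is linear and bounded on $\mathcal M_s$, so it changes by $O(G^{-1/2})$. Moreover, $\sqrt GA\tilde m_G=(1+o(1))(R_G-A\pi)$. This converges weakly to $\tilde R=R-A\pi$, and its squared norm tends to $\|\tilde R\|^2+\kappa$. ∎

Hereafter, $\zeta(u)=\exp(-u/(1-u))$ on $[0,1)$ and $\zeta(u)=0$ for $u\ge1$. This function is smooth, and $0\le\zeta(u)\le1-u$ on $[0,1]$.

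**Lemma 3.** *Suppose Assumption 2 holds. For all small $h$, there is a smooth $w_h$ supported in $[0,h]$ such that*
$$w_h(0)=1,\quad|w_h|\le1,\quad1-w_h(d)\ge d/2\text{ on }[0,1],$$
$$\Pi w_h=0,\quad|w_h|_s\le C_1h^{-s},\quad\|Aw_h\|^2\le F(h)^3,$$
*where $C_1$ does not depend on $h$.*

*Proof.* Fix a smooth nonzero $\zeta_1\ge0$ supported in $[1/2,1]$. For $\delta\le1/2$, let
$$w_h(d)=\zeta\big(d/(\delta h)\big)-(a_0+a_1d/h)\,\zeta_1(d/h).$$
With $U=D/h$, the condition $\Pi w_h=0$ reads
$$E[\zeta_1(U)(1,U)'(1,U)]\,(a_0,a_1)'=E[\zeta(U/\delta)(1,U)'].$$
Divided by $h^\gamma$, the matrix converges to a positive definite limit, and the right side has norm at most $C\delta^\gamma$. So $|a_0|+|a_1|\le C\delta^\gamma$. Fix $\delta$ small enough that the second term of $w_h$ is at most $1/2$ in absolute value.

Then $|w_h|\le1$. We have $1-w_h(d)\ge d$ for $d\le\delta h$ and $1-w_h(d)\ge1/2$ otherwise. The bound on $|w_h|_s$ follows by scaling. Finally, $|Aw_h|\le F(h)$ on $[0,h]$, and $Aw_h=E[w_h(D)]=0$ beyond $h$. ∎

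We also use the following fact.

**(C)** On a compact interval, a sequence with $[\psi_n]_s\le1$ that is bounded in $L^2$, for a fixed finite measure with positive density, has a subsequence that converges uniformly together with its first $\underline s$ derivatives.

Indeed, Arzelà–Ascoli applies to the Taylor remainders, and the Taylor polynomials are then bounded in a finite-dimensional space.

**Lemma 4.** *Let $I_K(s)$ be the infimum of $\int_0^K\psi^2\gamma u^{\gamma-1}du$ over functions on $[0,K]$ with $\psi(0)=1$ and $[\psi]_s\le1$. Then $0<I(s)<\infty$, and $I_K(s)\uparrow I(s)$ as $K\to\infty$.*

*Proof.* A dilation of $\zeta$ is feasible in (4), so $I<\infty$. By (C), $I_1>0$. Clearly $I_K$ is nondecreasing and at most $I$.

Take a feasible $\psi_K$ with integral at most $I_K+1/K$. On $[K/2,K]$ the weight is of order $K^{\gamma-1}$. So some $[T,T+1]\subset[K/2,K]$ has $\int_T^{T+1}\psi_K^2=O(K^{-\gamma})$. By (C), $\psi_K$ and its first $\underline s$ derivatives are $o(1)$ uniformly on that interval.

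Let $\theta$ be a translate of a fixed smooth function with values in $[0,1]$, equal to one left of $T$ and to zero right of $T+1$. Put $y=\psi_K^{(\underline s)}$. Then $(\theta\psi_K)^{(\underline s)}$ equals $\theta y$ plus terms whose supremum norms and Lipschitz constants are $o(1)$. For $u<v$ with $v\in[T,T+1]$,
$$|\theta(u)y(u)-\theta(v)y(v)|\le|y(u)-y(v)|+|y(v)|\,|\theta(u)-\theta(v)|\le(1+o(1))(v-u)^{s-\underline s}.$$
The cases $v<T$ and $u\ge T+1$ are immediate, and the case $u<T+1<v$ reduces to $v=T+1$. Hence $[\theta\psi_K]_s\le1+o(1)$. A dilation by a factor $1+o(1)$ makes $\theta\psi_K$ feasible in (4), so $I\le I_K+o(1)$. ∎

### A.2 Theorem 1

Let $h=(2C_1b_G/M)^{1/s}$ and $m_G(d)=b_G\,(1-w_h(d)-d/4)$. For large $G$, $|m_G|_s\le M/2+b_G/4\le M$. By Lemma 3,
$$m_G(0)=0,\qquad m_G(d)\ge b_Gd/4,\qquad\Pi m_G(d)=b_G(1-d/4).$$
Thus $\beta_{fe}=-b_G/4$ and $\mathrm{WAS}=b_G/E[D]-b_G/4\ge3b_G/4$. Both $\hat\beta_{fe}-\beta_{fe}$ and the robust standard error are $O_p(G^{-1/2})$. Points 1 and 2 follow.

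Next, $\|R_G\|^2\le Gb_G^2F(h)^3=O(Gb_G^{2+3\gamma/s})\to0$. By Lemma 1, $S-\hat q=S^0-\hat q^0+o_p(1)$. The limit law of $S^0-\hat q^0$ has no atom at zero, which proves Point 3.

### A.3 Theorem 2

Let $\kappa_*=q_{1-\alpha}-q_\eta>0$ and $\omega_G=\omega(\sqrt{\kappa_*/G})$. Replacing $m$ by $m/\lambda$ in (2) shows that
$$\omega(\lambda t)\le\lambda\,\omega(t)\quad\text{for }\lambda\ge1.\tag{10}$$

We also have $\sqrt G\,\omega_G\to\infty$. To see this, take $m=\zeta(\cdot/h)$. As $h\to0$, $\|Am\|\le\|m\|\le F(h)^{1/2}\to0$ and $r_m(0)\to1$. So for any $K$, some smooth $m$ has $|\operatorname{bias}(m)|>K\|Am\|$. Its small multiples lie in $\mathcal M_s$, which gives $\omega(t)\ge Kt$ for all small $t$. Terms of order $G^{-1/2}$ are therefore negligible relative to $\omega_G$.

*1. Exact radius: upper bound.* Fix $1<\lambda<\lambda'$ and any sequence $m_G\in\mathcal M_s$. We show that
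$$\limsup_GP_{m_G}\big(S\le\hat q,\ |\hat\beta_{fe}-\mathrm{WAS}|>\lambda'\omega_G\big)\le P\big(\|Z\|^2\le q_{1-\alpha}-\lambda^2\kappa_*\big)<\eta.\tag{11}$$
This implies $\rho_G\le\lambda'\omega_G$ for large $G$. The strict inequality holds because $q_{1-\alpha}-\lambda^2\kappa_*<q_\eta$.

It suffices to argue along subsequences. If $|\operatorname{bias}(m_G)|\le\lambda\omega_G$, the probability tends to zero by (7). If $\|R_G\|\to\infty$, it tends to zero by Lemma 1. So assume that $|\operatorname{bias}(m_G)|>\lambda\omega_G$ and that $m_G$ has type $(R,\kappa)$. By Lemma 2 and (10), for each $\delta>0$,
$$\lambda\omega_G\le\omega\big(\sqrt{(\kappa+2\delta^2)/G}\big)+O(G^{-1/2})\le\Big(\max\big\{1,\sqrt{(\kappa+2\delta^2)/\kappa_*}\big\}+o(1)\Big)\omega_G .$$
Hence $\kappa\ge\lambda^2\kappa_*$. By Lemma 1,
$$\limsup_GP(S\le\hat q)\le P(\|Z+R\|^2\le q_{1-\alpha}-\kappa).$$
Anderson's (1955) inequality states that translating a centered Gaussian element cannot increase the probability of a centered ball. This gives (11).

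*2. Exact radius: lower bound.* Fix $\lambda<1$. Multiplying a near-maximizer in (2) by $\lambda$ gives $m_G\in\mathcal M_s$ with $\|R_G\|^2\le\lambda^2\kappa_*$ and $|\operatorname{bias}(m_G)|\ge\lambda^2\omega_G$. Every subsequence has a further subsequence of some type $(R,\kappa)$, with $\kappa\le\lambda^2\kappa_*$. Along it, take $\tilde m_G$ from Lemma 2. By Lemma 1,
$$\liminf P_{\tilde m_G}(S\le\hat q)\ge P\big((\|Z\|+\delta)^2<q_{1-\alpha}-\lambda^2\kappa_*\big),$$
which exceeds $\eta$ for small $\delta$. By (7), $|\hat\beta_{fe}-\mathrm{WAS}|>\lambda^3\omega_G$ with $P_{\tilde m_G}$-probability tending to one. Thus $\liminf\rho_G/\omega_G\ge\lambda^3$. Letting $\lambda$ and $\lambda'$ tend to one in Steps 1 and 2 proves (3).

*3. Rate.* The function $Mh^sw_h/C_1$ belongs to $\mathcal M_s$, has a bias of order $h^s$, and satisfies $\|Am\|\le Ch^{s+3\gamma/2}$. Hence $\omega(t)\ge ct^{2s/(2s+3\gamma)}$ for small $t$.

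Conversely, let $m\in\mathcal M_s$ with $b=|r_m(0)|\in(0,2M]$. Choose $d_0\le1$ such that $f(d)\ge cd^{\gamma-1}$ on $(0,d_0]$, and let $h=d_0(b/4M)^{1/s}$. Let $\pi$ be the Taylor polynomial of $m$ at zero of order $\underline s$, minus $\Pi m$. It has degree at most $\lceil s\rceil$, $|\pi(0)|=b$, and $|r_m-\pi|\le Mh^s\le b/4$ on $[0,h]$.

Markov's inequality for polynomials gives $\max|\pi'|\le2\lceil s\rceil^2h^{-1}\max|\pi|$ on $[0,h]$. So on an interval $H\subset[0,h]$ of length $h/(4\lceil s\rceil^2)$, next to a maximizer of $|\pi|$, we have $|\pi|\ge b/2$. On $H$, $r_m$ has constant sign and $|r_m|\ge b/4$. Considering the right half of $H$ shows that $F(H)\ge ch^\gamma$, where $F(H)=P(D\in H)$.

As a function of $F(d)$, $Am$ is monotone on $H$ with slope at least $b/4$ in absolute value. Therefore
$$\|Am\|^2\ge(b/4)^2F(H)^3/12\ge cb^{2+3\gamma/s}.$$
By (1), $\omega(t)\le Ct^{2s/(2s+3\gamma)}$.

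### A.4 Theorem 3

Let $\psi$ be feasible in (4), and let $m=Mh^s\psi(\cdot/h)$. For small $h$, $m\in\mathcal M_s$. As $h\to0$, $\Pi m(0)=O(h^{s+\gamma})$, so
$$\operatorname{bias}(m)\sim\frac{Mh^s}{E[D]},\qquad E\Big[\frac{m(D)^2}{\sigma^2(D)}\Big]\sim\frac{f_0M^2h^{2s+\gamma}}{\sigma_0^2}\int_0^\infty\psi^2\gamma u^{\gamma-1}du.\tag{12}$$
The Kullback–Leibler divergence between $P_m$ and $P_{m'}$ is $G\,E[(m-m')^2/\sigma^2]/2$.

*1. Every $s$.* Take $h=aG^{-1/(2s+\gamma)}$. By (12) and Pinsker's inequality, the total variation distance between $P_m$ and $P_0$ is at most $Ca^{s+\gamma/2}$. For small $a$, we get $\liminf P_m(\phi\text{ passes})>\eta$. Point 1 follows from (7) and (12).

*2. Almost every $s$.* Fix $\lambda=1-3\delta\in(0,1)$ and $\eta'\in(\eta,1-\alpha)$. For each $s>1$, choose a feasible $\psi_s$ with integral at most $I(s)/\lambda$. Let
$$h_s=\lambda h_G^*(s),\qquad m_s=Mh_s^s\psi_s(\cdot/h_s),\qquad\ell=\log G.$$
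Let $\mathcal S_n$ be the set of $s\in(1,n]$ such that $I(s)\in[1/n,n]$, $|\psi_s|\le n$, and $\psi_s$ vanishes beyond $n$. These sets cover $(1,\infty)$, so we can fix $n$. By (5) and (12), uniformly on $\mathcal S_n$,
$$G\,E[m_s^2/\sigma^2]\le(2\lambda+o(1))\log\ell,\qquad\log h_s=-\frac{\ell}{2s+\gamma}+O(\log\log\ell).\tag{13}$$

Let $\mathcal E_G=\{s\in\mathcal S_n:P_{m_s}(\phi\text{ passes})\le\eta'\}$ and $N=\lceil\ell^{1-\delta}\rceil$. We claim that for large $G$, $\mathcal E_G$ does not contain points $s_1<\dots<s_N$ with gaps of at least $\ell^{\delta/2-1}$.

Suppose that it does for infinitely many $G$. By (13), $h_{s_{i-1}}/h_{s_i}\le\exp(-c\ell^{\delta/2})$. Define
$$\bar m_1=m_{s_1},\qquad\bar m_i(d)=m_{s_i}(d)1\{d>nh_{s_{i-1}}\}\quad(i\ge2).$$
These functions are nonzero on disjoint sets. The divergence between $P_{\bar m_i}$ and $P_{m_{s_i}}$ is at most $C(\log\ell)(h_{s_{i-1}}/h_{s_i})^\gamma$, which tends to zero uniformly in $i$.

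Let $\Lambda_i=dP_{\bar m_i}/dP_0$. Under $P_0$ and given the doses, the $\Lambda_i$ are independent with mean one. Since $\max_i\|\bar m_i\|_\infty\to0$, (13) gives
$$E_0[\Lambda_i^{1+\delta}]=\Big(E\exp\frac{\delta(1+\delta)\bar m_i(D)^2}{2\sigma^2(D)}\Big)^G\le\ell^{\delta(1+\delta)\lambda+o(1)}.$$
The von Bahr–Esseen (1965) inequality states that $E|\sum X_i|^{1+\delta}\le2\sum E|X_i|^{1+\delta}$ for independent centered variables and $\delta\in[0,1]$. Applying it given the doses,
$$E_0\Big|\frac1N\sum_i\Lambda_i-1\Big|^{1+\delta}\le C\,\ell^{-\delta(1-\delta)+\delta(1+\delta)(1-3\delta)+o(1)}\to0 .$$
Hence $N^{-1}\sum_iP_{m_{s_i}}(\phi\text{ passes})\ge1-\alpha-o(1)$. This contradicts the definition of $\mathcal E_G$ and proves the claim.

By the claim, $\mathcal E_G$ is covered by $N$ intervals of length $2\ell^{\delta/2-1}$, so its outer measure tends to zero. The set of $s$ that belong to $\mathcal E_G$ for all large $G$ is therefore null. For every other $s\in\mathcal S_n$, $P_{m_s}(\phi\text{ passes})>\eta'$ infinitely often. By (7) and (12), $\limsup\rho_G(\phi,s)/\rho_G^*(s)\ge\lambda^s$. Taking the union of the null sets over $n$ and over a sequence $\lambda\uparrow1$ proves Point 2.

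### A.5 Theorem 4

Let $\chi_p$ be the square root of a $\chi_p^2$ variable. Its density is bounded uniformly in $p$, and Gaussian concentration gives
$$P(\chi_p>\sqrt p+y)\le e^{-y^2/2},\qquad y\ge0.\tag{14}$$
As $\chi_p$ stochastically dominates $\chi_1$ and $p=o(\log J)$, we have $x_G\sim2\log J\sim2\log\log G$.

*1. Size control.* Let $m$ be affine. Since $Q_j\le p2^j$, only the indices with $2^j>x_G/p$ can lead to rejection. We restrict attention to those. Let $\tilde t_B$ and $\tilde Q_j$ be computed with $\varepsilon_g$ in place of $\hat e_g$.

Given the doses, Chebyshev's inequality gives $P(\sum_B\varepsilon_g^2<c2^j)\le C2^{-j}$ for a block of size $2^j$. The sum of these bounds over all blocks is $O(p^2/x_G)=o(1)$. For vectors $a$ and $b\ne0$, we have $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$. With (7), this shows that for each $\delta>0$ there is $C_\delta$ such that, with probability at least $1-\delta-o(1)$,
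$$\big|Q_j^{1/2}-\tilde Q_j^{1/2}\big|\le\delta_j:=C_\delta\sqrt{p2^j/G}\quad\text{for all }j.$$

For independent centered $X_i$, Bentkus, Bloznelis and Götze (1996) bound the Kolmogorov distance between $\sum X_i/(\sum X_i^2)^{1/2}$ and $N(0,1)$ by $C\sum E|X_i|^3/(\sum EX_i^2)^{3/2}$. Given the doses, the $p$ variables $\tilde t_B$ at scale $j$ are independent, and each is within $C2^{-j/2}$ of normality. Replacing them one at a time by normal variables gives
$$P(\tilde Q_j^{1/2}>y)\le P(\chi_p>y)+Cp2^{-j/2}.$$
The error terms sum to $O(p^{3/2}x_G^{-1/2})=o(1)$. So the rejection probability is at most
$$\delta+o(1)+\sum_jP(\chi_p>\sqrt{x_G}-\delta_j).$$

There are at most $J$ terms with $p2^j\le G/J^4$, and each is at most $\alpha/J+O(J^{-2})$. There are $O(\log J)$ other terms. For those, $\delta_j\le C_\delta$, so each is at most $J^{-1+o(1)}$ by (14). The sum is thus at most $\alpha+o(1)$. As $\delta$ is arbitrary, Point 1 follows.

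*2. Radius.* For $s>1$, $[r_m]_s=[m]_s\le M$. For $s=1$, $[r_m]_1\le2M$, and the argument below applies with $2M$ in place of $M$.

Fix $\lambda>1$ and let $h=\lambda h_G^*(s)$. Take any $m_G\in\mathcal M_s$ whose residual $r=r_{m_G}$ satisfies $|r(0)|\ge Mh^s$. By (1) and (7), it suffices to show that the test then rejects with probability tending to one. We may pass to subsequences.

By Lemma 4, choose $K$ with $\lambda^{2s+\gamma}I_K(s)>I(s)$. Choose $j$ such that $k=p2^j$ satisfies $K^\gamma\le k/(Gf_0h^\gamma)<2K^\gamma$. Note that $k=o(G)$ and that $2^j$ grows at least like a power of $G$. Along a subsequence, $k/(Gf_0h^\gamma)\to L^\gamma$ for some $L\ge K$.

For each $u>0$, $k^{-1}\#\{g:D_g\le uh\}\xrightarrow{p}(u/L)^\gamma$. By monotonicity, the ordered doses satisfy
$$\max_{i\le k}\big|D_{(i)}/h-L(i/k)^{1/\gamma}\big|\xrightarrow{p}0.\tag{15}$$

Let $a_G=\max_{[0,2Lh]}|r|$, which is bounded. Along a further subsequence, $a_G/(Mh^s)\to\nu\in[1,\infty]$. By (C), we may also assume that $u\mapsto r(hu)/a_G$ converges uniformly on $[0,2L]$ to some $\psi$, with
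$$\max|\psi|=1,\qquad[\psi]_s\le1/\nu,\qquad|\psi(0)|\ge1/\nu.$$
Let $\bar r_B$ be the mean of $r(D_g)$ over a block $B$ at scale $j$. The function $v\mapsto\psi(Lv^{1/\gamma})$ is uniformly continuous on $[0,1]$, and $p\to\infty$. So (15) implies
$$\Sigma_G:=\sum_B2^j\bar r_B^2=Gf_0h^\gamma a_G^2\Big(\int_0^L\psi^2\gamma u^{\gamma-1}du+o_p(1)\Big).\tag{16}$$

By (7), $\sum_B2^{-j}\big(\sum_{g\in B}(\hat e_g-r(D_g))\big)^2=O_p(p)$. By (7), Assumption 2 and Chebyshev's inequality, $(2^{-j}\sum_{g\in B}\hat e_g^2)^{1/2}\le\sigma_0+a_G+o_p(1)$ uniformly over the $p$ blocks. Therefore
$$Q_j^{1/2}\ge\frac{\Sigma_G^{1/2}-O_p(\sqrt p)}{\sigma_0+a_G+o_p(1)}.\tag{17}$$

If $\nu=\infty$, then $\psi$ is a nonzero polynomial, so the integral in (16) is positive. As $Gh^{2s+\gamma}\asymp\log\log G$ and $a_G/h^s\to\infty$, (17) gives $Q_j/x_G\xrightarrow{p}\infty$.

If $\nu<\infty$, then $a_G\to0$ and $\psi/\psi(0)$ is feasible for $I_K(s)$. The integral in (16) is thus at least $I_K(s)/\nu^2$. By (5), (16) and (17),
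$$\frac{Q_j}{x_G}\ge\frac{Gf_0M^2h^{2s+\gamma}I_K(s)}{2\sigma_0^2\log\log G}+o_p(1)=\lambda^{2s+\gamma}\frac{I_K(s)}{I(s)}+o_p(1),$$
and the constant on the right exceeds one.

In both cases the test rejects with probability tending to one. Hence $\limsup\rho_G(\mathrm{block},s)/\rho_G^*(s)\le\lambda^s$. Letting $\lambda\downarrow1$ proves Point 2.
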